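\documentclass[11pt]{article}
\usepackage[letterpaper, text={6.5in, 9.0in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{definition}
\newtheorem{Proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\def\bw{{\bf w}}\def\bx{{\bf x}}\def\bz{{\bf z}}\def\bu{{\bf u}}\def\bv{{\bf v}}
\def\bb{{\bf b}}\def\br{{\bf r}}\def\bs{{\bf s}}\def\be{{\bf e}}\def\bmm{{\bf m}}
\def\bZ{{\bf Z}}\def\bY{{\bf Y}}\def\bQ{{\bf Q}}\def\bA{{\bf A}}\def\bB{{\bf B}}
\def\bG{{\bf G}}\def\bK{{\bf K}}\def\bW{{\bf W}}\def\bL{{\bf L}}\def\bD{{\bf D}}
\def\bI{{\bf I}}\def\one{{\bf 1}}
\def\bmu{{\boldsymbol\mu}}\def\bSigma{{\boldsymbol\Sigma}}\def\bOmega{{\boldsymbol\Omega}}
\def\bbeta{{\boldsymbol\beta}}\def\bpsi{{\boldsymbol\psi}}\def\bell{{\boldsymbol\ell}}
\def\bgamma{{\boldsymbol\gamma}}
\def\mR{\mathbb{R}}\def\bE{\mathbb{E}}
\def\cF{{\cal F}}\def\cH{{\cal H}}\def\cU{{\cal U}}\def\cR{{\cal R}}
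\def\cE{{\cal E}}\def\cK{{\cal K}}\def\cO{{\cal O}}
\def\tr{\mathop{\rm tr}}

\begin{document}
\title{Exact Post-selection Inference for $L_1$-regularized Logistic Regression and SVM in Gaussian Mixtures with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference after variable selection by $L_1$-regularized logistic regression or the support vector machine (SVM), for a mixture of two Gaussians with a common covariance matrix that is arbitrary and unknown. The classifier is fitted to all $n$ observations, with a tuning parameter fixed in advance. We show that a fit with $k$ selected variables uses up $k$ observations and one weighted sum of the others: the remaining observations are distributed as an independent sample conditioned on that sum. For the SVM the $k$ observations are those on the margin. For logistic regression they are drawn at random after the fit, by volume sampling. From this we construct confidence intervals for the coefficients of the Bayes classifier on the selected variables. Given the fitted classifier, their coverage is exact in finite samples and in every dimension $p$, provided that $2k\le n-4$ and, for the SVM, two margins exceed one. Their length has the parametric order $n^{-1/2}$ when $k/n$ stays below $1/2$, $\log\binom pk=O(n)$, the class separation is bounded and the fit is nondegenerate. No sparsity is assumed. For the squared loss we prove that intervals valid given the fitted classifier cannot shrink while the fit stays bounded.
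\end{abstract}

\noindent\textbf{\textit{Keywords---}} De-biased estimator; $L_1$-regularization; Logistic regression; Selective inference; Support vector machine; Volume sampling.

\section{Introduction}

In many classification problems the number of variables $p$ is comparable to the sample size $n$, or larger. A common analysis fits an $L_1$-regularized classifier to all the data, reports the variables that it selects, and then asks which of them really help to separate the classes. Two things make this question difficult. The covariance of the predictors is unknown and cannot be estimated accurately. Moreover, the data that must answer the question have already been used to choose it.

We consider these difficulties in the model of \cite{hz}, a mixture of $N(\bmu,\bSigma)$ and $N(-\bmu,\bSigma)$ with general $\bSigma$. Those authors used the replica method to derive a de-biased version of an $L_1$-regularized convex classifier, together with tests for the coordinates of $\bSigma^{-1}\bmu$, in the limit $n/p\to\alpha$. Their estimator contains $\bSigma^{-1}$, and their intervals do not account for selection. Removing these two restrictions is the essential problem, since for known $\bSigma$ the vector $\bSigma^{-1}\sum_iy_i\bx_i/n$ is already unbiased and exactly normal.

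Rigorous de-biasing results with $p>n$ and $n/p$ fixed usually assume a known covariance as well \citep{cmw,bz,bellec}. With unknown covariance, \cite{neykov} treat discriminant analysis under sparsity assumptions, and \cite{lu} studies the optimal rate for a coefficient of a dense linear model. A separate literature takes the parameters of the selected model as the target \citep{berk,fst}. \cite{lee} obtained exact intervals after the LASSO, for a fixed design and Gaussian noise of known variance; these intervals can have infinite expected length \citep{kl}. Selective inference in proportional dimensions is examined in \cite{poisson}. For penalized likelihoods such as logistic regression, the methods of \cite{tt} and \cite{shen} are asymptotic. Sample splitting \citep{rwg} and randomized selection \citep{tiantaylor,perry} reserve information for inference, but they change the classifier that is reported.

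The goal of this paper is to show that logistic regression and the SVM reserve such information by themselves. For a tuning parameter fixed in advance, we prove the following.
\begin{enumerate}
\item A fit with $k$ selected variables uses up $k$ observations and one weighted sum of the others (Proposition \ref{p1}). This holds for every data distribution with a density.
\item In the Gaussian mixture, every coefficient of the Bayes classifier on the selected variables has an exact pivot, conditionally on the fitted classifier (Proposition \ref{p2}). We need $2k\le n-4$ and, for the SVM, two margins above one. Nothing is assumed about $p$, $\bmu$ or the positive definite matrix $\bSigma$.
\item The resulting intervals have length of order $n^{-1/2}$, even when $p>n$ and $k$ is proportional to $n$ (Proposition \ref{p3} and Corollary \ref{c1}). Here $k/n$ must stay below $1/2$, $\log\binom pk$ must be $O(n)$, the class separation must be bounded, and the fit must be nondegenerate.
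\item For the squared loss, intervals with the same conditional guarantee cannot shrink while the fit stays bounded (Proposition \ref{p4}). The shape of the classification loss is therefore essential.
\end{enumerate}
To our knowledge, no earlier procedure gives finite-sample inference of parametric precision for these population coefficients after an unmodified logistic or SVM fit with unknown covariance.

Several ingredients of the proofs have a history. Changing variables through the optimality conditions of a convex program is due to \cite{zhou} and \cite{tian}, and the same Jacobian appears in Kac--Rice formulas for empirical risks \citep{maillard,asgari}. \cite{dwh} showed that a sample reweighted by a Gram determinant splits into a volume-sampled part and an independent part. We apply this idea to the Jacobian. That an SVM depends only on its support vectors is classical \citep{vapnik}, as is the removal of nuisance parameters by conditioning in exponential families \citep[see][]{fst}.

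Section \ref{s2} gives the conditional distribution of the data and the pivot. Section \ref{s3} describes the computation, and Section \ref{s4} studies the length of the intervals. Section \ref{s5} discusses the limitations. All proofs are in the Appendix.

\section{Conditional inference for penalized classification}\label{s2}

Let $(\bx_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed, with $y_i\in\{1,-1\}$ and $\bx_i\mid y_i\sim N(y_i\bmu,\bSigma)$. Both $\bmu\in\mR^p$ and the positive definite matrix $\bSigma$ are unknown. The vectors $\bz_i=y_i\bx_i$ are independent $N(\bmu,\bSigma)$, and they form the rows of $\bZ$. We write $\bZ_E$ for the rows in $E$, $\bZ_{\cdot S}$ for the columns in $S$, $\bZ_{ES}$ for their intersection, and $\|\bw\|_\bSigma^2=\bw^T\bSigma\bw$. For a fixed $\lambda>0$, the classifier is
\begin{equation}\label{class}
\hat\bw=\arg\min_{\bw\in\mR^p}\Big\{\sum_{i=1}^nV(\bz_i^T\bw)+\lambda\|\bw\|_1\Big\}.
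\end{equation}
The factor $p^{-1/2}$ used by \cite{hz} is absorbed into $\bw$ and $\lambda$. We allow two kinds of loss.
\begin{itemize}
\item The SVM has $V(u)=(1-u)_+$. We put $\psi(u)=I(u<1)$.
\item A \emph{smooth} loss is nonnegative and real analytic, with $V'<0<V''$. We put $\psi=-V'$ and require that the functions $1$, $u$, $\psi'$, $\psi\psi'$ and $\psi+u\psi'$ be linearly independent.
\end{itemize}
The logistic loss $\log(1+e^{-u})$ and the exponential loss are smooth. For both, the five functions have the distinct orders $1$, $u$, $e^{-u}$, $e^{-2u}$ and $ue^{-u}$ as $u\to\infty$.

Let $S$ be the support of $\hat\bw$, let $k=|S|$, and let $m_i=\bz_i^T\hat\bw$ be the margins. We assume $k\ge1$ and set aside a set $E$ of $k$ observations. For the SVM, $E=\{i:m_i=1\}$. For a smooth loss, $E$ is drawn from the $k$-subsets of $\{1,\dots,n\}$ with probabilities
\begin{equation}\label{vol}
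P(E\mid\bZ)=\frac{\det(\bZ_{ES})^2\prod_{i\in E}V''(m_i)}{\det(\bZ_{\cdot S}^T\bD\bZ_{\cdot S})},\qquad \bD={\rm diag}\{V''(m_i)\}.
\end{equation}
These probabilities sum to one by the Cauchy--Binet formula. The draw takes place after the fit and does not affect it. Let $H$ be the complement of $E$ and $N=n-k$. For any matrix $\bZ'$ with rows $\bz_i'$, define
\[
\Xi_\bw(\bZ')=\sum_i\psi(\bw^T\bz_i')\,\bz_i'.
\]
Put $\br=\Xi_{\hat\bw}(\bZ_H)$, and let $\cF$ be the $\sigma$-field generated by $(\hat\bw,E,\bZ_E,\br)$.

\begin{Proposition}\label{p1}
Let $V$ be smooth or the SVM loss, and let the $\bz_i$ be independent with a common Lebesgue density, not necessarily Gaussian. Then $\hat\bw$ is almost surely unique and $|E|=k$. On $\{\hat\bw\neq0\}$, the conditional distribution of $\bZ_H$ given $\cF$ is that of a new sample $\bZ'$ of size $N$ conditioned on $\Xi_\bw(\bZ')=\br$, with $\bw$ held fixed at the value $\hat\bw$.
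\end{Proposition}

Thus the whole optimization, including the selection among $p$ variables, leaves only one constraint on the observations in $H$. The factor $n-k$, familiar from degrees-of-freedom adjustments, here counts actual observations.

We now return to the Gaussian mixture. Let $M\supseteq S$ be a set of $d$ variables, and define
\[
\bbeta_M=\bSigma_{MM}^{-1}\bmu_M .
\]
The log odds of $y$ given $\bx_M$ equal $2\bbeta_M^T\bx_M$ plus a constant. Hence $\beta_{M,j}=0$ exactly when $x_j$ carries no information about the class beyond the other variables in $M$. If $M$ contains the support of $\bw_0=\bSigma^{-1}\bmu$, then $\bbeta_M$ is the corresponding subvector of $\bw_0$. Our target is $\theta_0=\bell^T\bbeta_M$ for a nonzero $\bell\in\mR^M$. Both $M$ and $\bell$ may be any functions of $\cF$, to which independent random numbers may be added. The main case is $M=S$ and $\bell=\be_j$. Vectors in $\mR^M$ are padded with zeros when needed.

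Let $\bmm=(m_i)_{i\in H}$ and $\bpsi=(\psi(m_i))_{i\in H}$. Let $\bQ$ be the orthogonal projection onto the orthogonal complement of $\bpsi$ in $\mR^N$, and let $\nu$ be its rank. Thus $\nu=N-1$, except that $\nu=N$ when $\bpsi=0$. Regress $\bQ\one$ on $\bQ\bZ_{HM}$ by least squares, obtaining coefficients $\hat\bgamma$ and residual sum of squares $R_1$. Regress $\bQ\one$ on $\bQ\bmm$ in the same way, obtaining $\hat\gamma_0$ and $R_0$. Define
\begin{align*}
R_1(t)&=R_1-2t\,\bell^T\hat\bgamma-t^2\,\bell^T(\bZ_{HM}^T\bQ\bZ_{HM})^{-1}\bell,\\
R_0(t)&=R_0-2t\,\hat\gamma_0\,\bell^T\hat\bw-t^2(\bell^T\hat\bw)^2/(\bmm^T\bQ\bmm),\\
\Lambda(\bmm)&=\big(\|\bmm\|^2,\ \one^T\bpsi,\ \|\bpsi\|^2,\ \bpsi^T\bmm\big).
\end{align*}
Let $g$ be the conditional density of $\one^T\bmm'$ given $\Lambda(\bmm')=\Lambda(\bmm)$, where $\bmm'\sim N(0,\bI_N)$. This function of one variable involves no unknown parameter. Finally, put
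\begin{equation}\label{h}
h(t)=R_1(t)^{(\nu-d-2)/2}\,R_0(t)^{-(\nu-3)/2}\,g(\one^T\bmm+t\,\bell^T\hat\bw)
\end{equation}
where $R_1(t)>0$, and $h(t)=0$ elsewhere. The pivot is
\begin{equation}\label{U}
U(\theta)=\int_{-\infty}^0e^{\theta t}h(t)\,dt\Big/\int_{-\infty}^\infty e^{\theta t}h(t)\,dt .
\end{equation}
Call the fit \emph{usable} if $k\ge1$, $k+d\le n-4$ and, for the SVM, at least two margins exceed one. This event is determined by $\cF$ and $\Lambda(\bmm)$.

\begin{Proposition}\label{p2}
Let $V$ be smooth or the SVM loss. For all $n$, $p$, $\bmu$ and positive definite $\bSigma$, the following holds almost surely when the fit is usable. The density $g$ exists, and $U$ decreases continuously and strictly from $1$ to $0$. Given $\cF$ and $\Lambda(\bmm)$, the variable $U(\theta_0)$ is uniform on $(0,1)$. In particular, for $0<\eta<1$,
\begin{equation}\label{ci}
I=\{\theta:\ \eta/2\le U(\theta)\le1-\eta/2\}
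\end{equation}
is a bounded interval that contains $\theta_0$ with conditional probability exactly $1-\eta$.
\end{Proposition}

When the fit is not usable we set $I=\mR$ and reject no hypothesis. Take $M=S$ and $\bell=\be_j$ for each $j\in S$ in turn. The solution $\bar w_j$ of $U(\bar w_j)=1/2$ is a de-biased estimator, in the exact sense that its conditional median is $\beta_{S,j}$. The $p$-value $p_j=2\min\{U(0),1-U(0)\}$ is conditionally uniform when $\beta_{S,j}=0$. It follows that, given $\hat\bw$, the expected fraction of the $k$ intervals that miss their targets is at most $\eta$. Likewise, rejecting when $p_j\le\eta/k$ controls the familywise error rate at level $\eta$, with a correction for $k$ tests rather than $p$. If $p+k\le n-4$, the choice $M=\{1,\dots,p\}$ gives the same conclusions for the selected coordinates of $\bw_0$.

\section{Implementation}\label{s3}

The procedure has four steps, none of which involves $\bSigma$.
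\begin{itemize}
\item Solve (\ref{class}) on the full data.
\item Find $E$. For a smooth loss, (\ref{vol}) is the determinantal distribution whose kernel is the projection onto the columns of $\bD^{1/2}\bZ_{\cdot S}$. It can be sampled exactly in polynomial time \citep{hough}.
\item Using the observations in $H$, regress $y_i$ on $(\bx_{iM},\,y_i\psi(m_i))$ and on $(\bx_i^T\hat\bw,\,y_i\psi(m_i))$, without intercepts. These are the two regressions of Section \ref{s2}.
\item Evaluate $g$, which is the same for every $\bell$, and compute (\ref{U}) by one-dimensional integration.
\end{itemize}

If $\bell^T\hat\bw=0$, the last two factors of (\ref{h}) are constant and $g$ is not needed. Completing the square in $R_1(t)$ then shows that $U(0)$ is the Student distribution function with $\nu-d$ degrees of freedom, evaluated at the usual $t$-statistic of $\bell^T\hat\bgamma$. For such contrasts, adding the single regressor $y_i\psi(m_i)$ and discarding $E$ makes the classical $t$-test exact after selection.

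In general, $g$ is an integral over a level set of $\Lambda$, which can be approximated by Monte Carlo. The proof of Proposition \ref{p2} also allows $\Lambda$ to be replaced by a finer statistic of $\bmm$, as long as $\one^T\bmm$ keeps a conditional density. For the SVM this gives an explicit version. Pair the margins that exceed one in index order, and condition on the pairs, on the Euclidean norm $\rho$ of each pair, and on all other margins. The sum of a pair is then $\sqrt2\rho\cos\phi$, with $\phi$ uniform on $|\phi|<\arccos(1/\rho)-\pi/4$. So $g$ becomes a shifted convolution of known one-dimensional densities. The length bound below is proved for the original $g$.

\section{Length of the intervals}\label{s4}

\subsection{Logistic regression and SVM}

Exact coverage is useful only if conditioning leaves enough information. Put $\sigma_\bell^2=\bell^T\bSigma_{MM}^{-1}\bell$. If $M$ were fixed in advance and $\bSigma$ were known, the efficient estimator of $\theta_0$ would have standard deviation $\sigma_\bell/\sqrt n$. The next result shows that (\ref{ci}) attains this order.

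For $R\ge1$ and $0<\epsilon<1$, let $\cR$ be the event that
\begin{equation}\label{reg}
k+d\le(1-\epsilon)n,\qquad \log\binom pk\le Rn,\qquad R^{-1}\le\|\hat\bw\|_\bSigma\le R,
\end{equation}
and, for the SVM, that at least $\epsilon n$ margins exceed one. The third condition says that the fit neither vanishes nor diverges. In the notation of \cite{hz}, $\|\hat\bw\|_\bSigma^2$ corresponds to the order parameter $q_0$.

\begin{Proposition}\label{p3}
Let $V$ be smooth or the SVM loss, and suppose that $\bmu^T\bSigma^{-1}\bmu\le R^2$. There is a constant $C$, depending only on $V$, $R$ and $\epsilon$, such that for all $u,\eta\in(0,1)$,
\[
P\left(\cR\ \text{ and }\ \sup_{\theta\in I}|\theta-\theta_0|>\frac{\sigma_\bell}{\sqrt n}\cdot\frac1u\log\frac2{\eta u}\right)\le C\left(u+\frac1n\right).
\]
\end{Proposition}

No bound on the eigenvalues of $\bSigma$ is needed here. The following corollary verifies (\ref{reg}) in the proportional regime, for a range of tuning parameters at which a positive fraction of the variables is selected.

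\begin{corollary}\label{c1}
Let $V$ be the logistic loss and $n/p\to\alpha\in(0,\infty)$. Suppose that $\|\bmu\|\le\kappa$ and that the eigenvalues of $\bSigma$ lie in $[1/\kappa,\kappa]$. There is $\lambda_*(\alpha,\kappa)$ with the following property. If $\lambda=\lambda_0\sqrt n$ for a fixed $\lambda_0\ge\lambda_*$, then for some $c>0$ we have $cn\le k\le n/4$ with probability tending to one. Moreover, for any index $j\in S$ chosen as a function of $\cF$, the interval for $\beta_{S,j}$ has length $O_P(n^{-1/2})$.
\end{corollary}

\subsection{Squared loss}

With $V(u)=(1-u)^2/2$, problem (\ref{class}) is the LASSO regression of the labels on the predictors, as in the discriminant analysis of \cite{mai}. In this case $\one=\bpsi+\bmm$, so $R_0=R_1=0$ and our construction breaks down. No other construction can replace it.

\begin{Proposition}\label{p4}
Let $V(u)=(1-u)^2/2$, and let $j\in S$ be a function of $\hat\bw$. Suppose that a closed interval $I$, possibly randomized, satisfies $P(\beta_{S,j}\in I\mid\hat\bw)\ge1-\eta$ almost surely on $\{\hat\bw\ne0\}$, for every $(\bmu,\bSigma)$. Then, for all $n$, $p$ and $(\bmu,\bSigma)$, its length $|I|$ satisfies
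\[
\bE\big(|I|\ \big|\ \hat\bw\big)\ge\frac{1-\eta}{\Sigma_{jj}^{1/2}\,\|\hat\bw\|_\bSigma}\qquad\text{almost surely on }\{\hat\bw\neq0\}.
\]
\end{Proposition}

The squared loss spends the information about $\beta_{S,j}$ on the fit, while the logistic and hinge losses leave a fixed share of it unused. Proposition \ref{p4} concerns validity given the whole fitted vector. It does not exclude weaker guarantees, such as validity given $S$ alone.

\section{Discussion}\label{s5}

We have shown that the ordinary $L_1$-regularized logistic and SVM fits admit exact conditional inference in a Gaussian mixture with unknown covariance, at the parametric rate under the conditions of Proposition \ref{p3}. The argument uses neither the replica method nor a limit theorem for $\hat\bw$.

The results have several limitations. The target is the Bayes classifier on the selected variables, which differs from the full-model vector when relevant variables are missed. The tuning parameter cannot be chosen by cross-validation on the same data. Fewer than half as many variables as observations may be selected, a limit that also applies to sample splitting followed by a least squares refit. The constant in Proposition \ref{p3} is not explicit, and we expect it to be large when the loss is nearly quadratic over the range of the margins. We have not run simulations or analyzed the numerical error in $g$.

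Two questions seem worth pursuing. One is to recover the information in the discarded rows, which might raise the limit on $k$ from $n/2$ to $n$. The other is to use Proposition \ref{p1}, which requires no Gaussian assumption, for inference in other models.

\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix}

\subsection*{Derivation of Proposition \ref{p1}}

\emph{Smooth losses.} For a differentiable, strictly convex loss and a design with a density, the solution of (\ref{class}) is almost surely unique and has at most $\min(n,p)$ nonzero entries \citep[Lemma 5]{tib}. So $\bZ_{\cdot S}$ has full column rank and (\ref{vol}) is well defined.

Fix a nonempty set $S$, signs $\bs\in\{\pm1\}^S$ and a set $E$ with $|E|=|S|=k$. When $\bZ_{\cdot S}$ has full column rank, the equation
\begin{equation}\label{kkt}
\Xi_\bw(\bZ_E)_S+\Xi_\bw(\bZ_H)_S=\lambda\bs,\qquad \bw\in\mR^S,
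\end{equation}
has at most one solution, by strict convexity. By the implicit function theorem, the solution exists on an open set of $\bZ_{\cdot S}$ and is continuously differentiable there. Up to a null set, the fit has support $S$ and signs $\bs$ exactly when this solution exists, has signs $\bs$, and satisfies
\begin{equation}\label{inact}
\|\Xi_\bw(\bZ_E)+\Xi_\bw(\bZ_H)\|_\infty\le\lambda .
\end{equation}

Let $i_0=\min E$, $\bu=\bz_{i_0,S}$ and $m=\bu^T\bw$. Hold all other entries of $\bZ$ fixed. Differentiating (\ref{kkt}) gives
\[
\frac{\partial\bw}{\partial\bu}=(\bZ_{\cdot S}^T\bD\bZ_{\cdot S})^{-1}\{\psi(m)\bI+\psi'(m)\bu\bw^T\},\qquad
\left|\det\frac{\partial\bw}{\partial\bu}\right|=\frac{J(m)}{\det(\bZ_{\cdot S}^T\bD\bZ_{\cdot S})},
\]
where $J(m)=\psi(m)^{k-1}|\psi(m)+m\psi'(m)|$. The zeros of $J$ form a discrete set that does not contain $0$. At such a zero, the derivative of $\bw$ in the direction $\bu$ vanishes, so the derivative of $m$ in that direction is $m\ne0$. Hence $J(m)>0$ for almost every $\bu$.

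We apply the area formula to the map $\bu\mapsto\bw$ and multiply by (\ref{vol}). The determinant $\det(\bZ_{\cdot S}^T\bD\bZ_{\cdot S})$ cancels. For every measurable $f\ge0$, we obtain
\begin{align*}
\bE\{f(\hat\bw,\bZ);\ S,\bs,E\}
=\int_{{\rm sign}(\bw)=\bs}d\bw\int P(d\bZ_H)\int d\bZ_E^-\sum_{\bu}f(\bw,\bZ)\,
\frac{\varphi(\bZ_E)\det(\bZ_{ES})^2\prod_{i\in E}V''(\bz_i^T\bw)}{J(\bu^T\bw)} .
\end{align*}
Here $\varphi$ is the density of $\bZ_E$, and $\bZ_E^-$ denotes its entries other than $\bu$. The sum runs over the $\bu$ that satisfy (\ref{kkt}), (\ref{inact}) and $J(\bu^T\bw)>0$. Apart from $f$, the inner integral and sum involve $\bZ_H$ only through $\Xi_\bw(\bZ_H)$. On the event considered, the law of $(\hat\bw,\bZ_H,\bZ_E)$ therefore has the form
\[
d\bw\ P(d\bZ_H)\ \pi\{d\bZ_E\mid\bw,\Xi_\bw(\bZ_H)\}
\]
for a kernel $\pi$. Disintegrating $P(d\bZ_H)$ along $\Xi_\bw$ proves the claim.

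\emph{The SVM.} Let $\bw$ be an extreme point of the compact solution set. Let $S$ be its support, $\bs$ its signs and $E=\{i:\bz_i^T\bw=1\}$. The matrix $\bZ_{ES}$ has full column rank. Otherwise the objective would be locally affine, hence constant, along a null vector of that matrix, and $\bw$ would not be extreme. Almost surely, $\one$ is not in the column span of any $(k+1)\times k$ submatrix of $\bZ$. So $|E|=k$ and $\bw_S=\bZ_{ES}^{-1}\one$. Optimality means that
\begin{equation}\label{svm}
{\bf a}=(\bZ_{ES}^T)^{-1}\{\lambda\bs-\Xi_\bw(\bZ_H)_S\}\in[0,1]^E,\qquad
\|\bZ_E^T{\bf a}+\Xi_\bw(\bZ_H)\|_\infty\le\lambda .
\end{equation}

Fix $S$, $\bs$, $E$ and the set of margins below one. Each entry of ${\bf a}$ is then a nonconstant rational function of $\bZ$, as can be seen by rescaling $\bZ$. So it is almost surely neither $0$ nor $1$. For $j\notin S$, the $j$th coordinate of the vector in the second condition is, given $\bZ_{\cdot S}$, a nonzero linear function of the $j$th column. So it is almost surely not $\pm\lambda$. By complementary slackness, every solution is supported in $S$ and has margins equal to one on $E$. The solution is therefore unique.

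It follows that the event $\{S,E\}$ coincides almost surely with (\ref{svm}), where $\bw$ and $\bs$ are functions of $\bZ_E$. Given $\bZ_E$, this event is determined by $\Xi_\bw(\bZ_H)$. Since $\bZ_H$ and $\bZ_E$ are independent for a fixed set $E$, the claim follows. \qed

\subsection*{Derivation of Proposition \ref{p2}}

We first describe local coordinates in which the sum of the margins can vary while $\Lambda$ stays fixed. A \emph{chart} is an open set $\cU\subset\mR^5$ together with a diffeomorphism $\Phi$ from $\cU$ onto a bounded open box, such that:
\begin{enumerate}
\item[(a)] $\Phi_1(\bx)=\sum_ax_a$, and $\Lambda(\bx)$ is a function of $\Phi_2,\dots,\Phi_5$;
\item[(b)] the Jacobian determinant of $\Phi$ is bounded away from zero and infinity;
\item[(c)] $\|v_1\one+v_2\bx-s\,\psi(\bx)\|$ is bounded away from zero over $\bx\in\cU$, $s\in\mR$ and $v_1^2+v_2^2=1$.
\end{enumerate}

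\begin{lemma}\label{l1}
For a smooth loss and a nonatomic finite measure $P$ on $\mR$, $P^{\otimes5}$-almost every point lies in a chart. For the SVM, every $\bx$ with $x_1,x_2>1$, $x_1\ne x_2$ and no coordinate equal to one lies in a chart.
\end{lemma}

\begin{proof}
For a smooth loss take $\Phi=(\sum_ax_a,\Lambda)$. Up to a constant, its Jacobian determinant is $\det\{f_a(x_b)\}$, where $f_1,\dots,f_5$ are the five independent analytic functions of Section \ref{s2}. A nonzero analytic function has countably many zeros. Expanding the determinant one column at a time shows that it is nonzero almost everywhere. The functions $1,u,\psi$ are also independent, because $\psi'$ is not constant. So $[\one,\bx,\psi(\bx)]$ has rank three almost everywhere. The inverse function theorem and continuity now give a chart.

For the SVM take $\Phi=(\sum_ax_a,\ x_1^2+x_2^2,\ x_3,x_4,x_5)$ near the given point. There $\psi$ is locally constant and vanishes in the first two coordinates. This gives (a) and (c), and $x_1\neq x_2$ gives (b).
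\end{proof}

Suppose that the fit is usable, so $N\ge5$. By Lemma \ref{l1}, almost every relevant $\bmm'$ has five coordinates that lie in a chart. On each of countably many open sets, $\one^T\bmm'$ can thus be taken as one coordinate, with $\Lambda$ a function of the others. Hence $g$ exists.

Choose a $p\times(d-1)$ matrix $\bL$ such that $\hat\bw$ and the columns of $\bL$ span $\mR^M$, with $\bL^T\bSigma\bL=\bI$ and $\bL^T\bSigma\hat\bw=0$. This matrix is used only in the proofs. Put
\[
c_0=\frac{\bmu^T\hat\bw}{\|\hat\bw\|^2_\bSigma},\qquad \bmu_1=\bL^T\bmu,\qquad\text{so that}\qquad\bbeta_M=c_0\hat\bw+\bL\bmu_1 .
\]
Define $\xi=\one^T\bmm$, $\bY=\bZ_H\bL$, $\bB=\bQ[\one,\bmm]$ and
\[
\bG=\bB^T\bB,\qquad\bK=\bB^T\bY,\qquad\bW=\bY^T\bQ\bY-\bK^T\bG^{-1}\bK .
\]
The $2\times2$ matrix $\bG$ is invertible by (c). Its diagonal entries are functions of $\Lambda$, and its off-diagonal entry is $\xi$ minus a function of $\Lambda$. When $d=1$, the matrices $\bY$, $\bK$ and $\bW$ are absent.

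\begin{lemma}\label{l2}
Let $\cH$ be generated by $\cF$ and a statistic of $\bmm$ that determines $\Lambda(\bmm)$. Given $\cH$, the vector $\bmm$ is distributed as $N(\bmu^T\hat\bw\,\one,\|\hat\bw\|_\bSigma^2\bI)$ conditioned on that statistic. Given also $\bmm$, the columns of $\bK$ are independent $N(\mu_{1j}\bG\be_1,\bG)$, and $\bW$ is independent of $\bK$ and Wishart with $\nu-2$ degrees of freedom and scale $\bI_{d-1}$.
\end{lemma}

\begin{proof}
By Proposition \ref{p1}, we may take $\bZ_H$ to be a Gaussian sample conditioned on $\Xi_\bw(\bZ_H)$, with $\bw$ fixed. Complete $(\bw,\bL)$ to a $\bSigma$-orthogonal basis of $\mR^p$ by a matrix $\bL'$, and let $\bY'=\bZ_H\bL'$. Before conditioning, $\bmm$, $\bY$ and $\bY'$ are independent. Knowing $\Xi_\bw(\bZ_H)$ is the same as knowing $\bpsi^T\bmm$, $\bY^T\bpsi$ and $\bY'^T\bpsi$.

Given $\bmm$, the last two vectors are Gaussian, with a law that depends only on $\one^T\bpsi$ and $\|\bpsi\|^2$. They are therefore independent of $\bmm$ given $\Lambda(\bmm)$, which proves the first claim. Given $\bmm$, they are also independent of $\bQ\bY$. The columns of $\bQ\bY$ are independent $N(\mu_{1j}\bQ\one,\bQ)$, and their means lie in the column span of $\bB$. The second claim follows from Cochran's theorem.
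\end{proof}

Apply Lemma \ref{l2} with the statistic $\Lambda$. Since $\|\bmm\|^2$ is fixed, $\xi$ has density proportional to $e^{c_0\xi}g(\xi)$. Multiply this by the Gaussian density of $\bK$ and the Wishart density of $\bW$. The terms $\tr(\bK^T\bG^{-1}\bK)$ in the two exponents cancel. So the density of $(\xi,\bK,\bY^T\bQ\bY)$ is proportional to
\begin{equation}\label{dens}
\exp\{c_0\xi+\be_1^T\bK\bmu_1-\tfrac12\tr(\bY^T\bQ\bY)\}\ g(\xi)\ (\det\bG)^{-(d-1)/2}(\det\bW)^{(\nu-d-2)/2}
\end{equation}
on the set where $\bW$ is positive definite.

Let $\bb=\bZ_{HM}^T\one$ and $\bA=\bZ_{HM}^T\bZ_{HM}$. Given $\cF$ and $\Lambda$, the pair formed by $\xi$ and the first row of $\bK$ is a one-to-one affine function of $\bb$. The second row of $\bK$ and $\bY^T\bQ\bY$ are together equivalent to $\bA$. Moreover, $c_0\xi+\be_1^T\bK\bmu_1$ equals $\bbeta_M^T\bb$ plus a constant. Taking Schur complements in the Gram matrix of $\bQ[\one,\bmm,\bY]$ gives
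\[
\det\bG=(\bmm^T\bQ\bmm)R_0,\qquad\det\bG\,\det\bW=R_1\det\{[\bmm,\bY]^T\bQ[\bmm,\bY]\}.
\]
The factors multiplying $R_0$ and $R_1$ are fixed given $\bA$. By (\ref{dens}), the conditional density of $\bb$ given $(\cF,\Lambda,\bA)$ is proportional to
\[
e^{\bbeta_M^T\bb}\,R_1^{(\nu-d-2)/2}R_0^{-(\nu-3)/2}g(\hat\bw^T\bb)\qquad\text{on }\{R_1>0\}.
\]

Replacing $\bb$ by $\bb+t\bell$ changes $R_1$ and $R_0$ into $R_1(t)$ and $R_0(t)$. Condition further on the line through $\bb$ in the direction $\bell$. The density along this line is proportional to $e^{\theta_0t}h(t)$, and the observed point is at $t=0$. So $U(\theta_0)$ is a continuous distribution function evaluated at the observation, and it is uniform. Almost surely $h$ is integrable, has bounded support, and has positive mass on both sides of zero. This gives the stated properties of $U$. \qed

\subsection*{Derivation of Proposition \ref{p3}}

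Throughout, $c$ and $C$ are positive constants that depend only on $V$, $R$ and $\epsilon$. We may assume that $n$ is large and, by rescaling $\bell$, that $\sigma_\bell=1$. We show that the conditional law of $\bb$ changes little under a shift by a small multiple of $\sqrt n\,\bell$.

\medskip\noindent\emph{Step 1: the margins are spread out.}
For an $a\times b$ standard Gaussian matrix with $a\ge b$, the smallest singular value satisfies
\begin{equation}\label{smin}
P(s_{\min}\le x)\le\left(\frac{e\sqrt a\,x}{a-b+1}\right)^{a-b+1}.
\end{equation}
For $b\ge2$ this follows from \citet[Proposition A.3]{hmt}, and for $b=1$ from the chi-square Chernoff bound.

Fix an integer $j\ge1$. We claim that there is $\delta_j>0$ such that, for $n\ge4j/\epsilon$, the following holds with probability at least $1-e^{-n}$. For every $\bw$ with $k\le n$ nonzero entries, $\log\binom pk\le Rn$ and $\|\bw\|_\bSigma\ge1/R$, and every $F\subset\mR$ with $|F|\le j$,
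\begin{equation}\label{spread}
\#\{i:{\rm dist}(\bz_i^T\bw,F)<\delta_j\}\le k+\epsilon n/2 .
\end{equation}

Suppose that (\ref{spread}) fails for some $\bw$ with support $S$. Let $T$ be the set of indices counted, and group them by the nearest point of $F$. Center the rows of $\bZ_{TS}\bSigma_{SS}^{-1/2}$ within the groups. The resulting matrix has $s_{\min}\le R\delta_j\sqrt n$. For fixed $S$, $T$ and groups, its singular values are those of a standard Gaussian matrix with $k$ columns and at least $|T|-j$ rows. By (\ref{smin}), this has probability at most $(4eR\delta_j/\epsilon)^{\epsilon n/4}$ when $\delta_j$ is small. There are at most $ne^{Rn}(j+1)^n$ choices of $S$, $T$ and the groups. A small enough $\delta_j$ proves the claim.

The operator norm of an $n\times k$ standard Gaussian matrix with $k\le n$ exceeds $2\sqrt n+x$ with probability at most $e^{-x^2/2}$. Take the same union bound over supports, and note that $|\bmu^T\hat\bw|\le R^2$ and $N\ge n/2$ on $\cR$. This gives $\|\bmm\|^2\le BN$ on $\cR$, for a constant $B$, outside an event of probability $e^{-n}$.

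Let $\cO=\mR$ for a smooth loss and $\cO=(1,\infty)$ for the SVM. Let $\cK_J$ be the set of probability measures $P$ on $\mR$ with second moment at most $B$ such that
\begin{equation}\label{far}
P\{x\in\cO:{\rm dist}(x,F)\ge\delta_j\}\ge\epsilon/2\quad\text{whenever }1\in F\text{ and }|F|\le j\le J .
\end{equation}
For each fixed $J$, the empirical distribution $\hat P$ of $\bmm$ belongs to $\cK_J$ on $\cR$, outside an event of probability $(J+1)e^{-n}$. For a smooth loss this follows from (\ref{spread}) and $N-k\ge\epsilon n$. For the SVM, the $k$ margins in $E$ equal one and are already counted in (\ref{spread}). So at most $\epsilon n/2$ of the margins above one are close to $F$.

The sets in (\ref{far}) are closed, so the $\cK_J$ are weakly compact, and they decrease with $J$. Every $P$ in their intersection has a nonatomic part of mass at least $\epsilon/2$ on $\cO$. By Lemma \ref{l1}, such a $P$ gives $P^{\otimes5}(\cU)>0$ to some chart. The sets $\{P:P^{\otimes5}(\cU)>\gamma\}$ are weakly open. By compactness, there are $J$, $\gamma>0$ and finitely many charts such that every $P\in\cK_J$ satisfies $P^{\otimes5}(\cU)>\gamma$ for one of them. We fix this $J$ and this list of charts.

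Order $H$ at random, independently of the data, and cut it into $\lfloor N/5\rfloor$ blocks of five. The margins in any two blocks are within total variation distance $45/N$ of ten independent draws from $\hat P$. Given the data, the number of blocks in $\cU$ therefore has mean $N\hat P^{\otimes5}(\cU)/5+O(1)$ and variance $O(N)$. Let $\cE_\cU$ be the event that $\cR$ holds, $\|\bmm\|^2\le BN$, and at least $\gamma N/10$ blocks lie in $\cU$. Chebyshev's inequality gives
\begin{equation}\label{cover}
P\Big(\cR\setminus\bigcup_\cU\cE_\cU\Big)\le C/n .
\end{equation}

\medskip\noindent\emph{Step 2: stability under a shift.}
Fix a chart $\cU$ in the list. Let $\cH$ be generated by $\cF$, the ordering, the list of blocks that lie in $\cU$, the values of $\Phi_2,\dots,\Phi_5$ on these blocks, and all margins outside them. Then $\cH$ determines $\Lambda(\bmm)$ and $\cE_\cU$. We claim that on $\cE_\cU$, for $|t|\le\sqrt n$, the conditional laws given $\cH$ satisfy
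\begin{equation}\label{tv}
d_{TV}\{(\bb,\bA),\ (\bb+t\bell,\bA)\}\le C|t|/\sqrt n+e^{-cn}.
\end{equation}
The shift adds $\tau=t\bell^T\hat\bw$ to $\xi$, adds $t\bell^T\bL$ to the first row of $\bK$, and leaves the rest of $\bK$ and $\bY^T\bQ\bY$ unchanged. Since $\sigma_\bell=1$, we have $|\tau|\le R|t|$ and $\|\bL^T\bell\|\le1$. We bound in turn the changes in the laws of $\xi$, of $\bK$ given $\xi$, and of $\bY^T\bQ\bY$ given both. The sum of the three expected distances bounds the left side of (\ref{tv}).

First, by Lemma \ref{l2}, the sums of the blocks in $\cU$ are conditionally independent. Each has density proportional to $e^{c_0x}|\det D\Phi^{-1}|$ on a fixed interval, and $|c_0|\le R^2$. By (b), each is a mixture in which the uniform law on that interval has weight $c$. So, outside an event of probability $e^{-cn}$ for the mixture labels, $\xi$ is a sum of at least $cn$ uniform variables plus an independent term. The sum of uniforms has a log-concave density, whose maximum is at most the reciprocal of its standard deviation. A shift by $\tau$ moves a unimodal law by at most $|\tau|$ times that maximum. Thus $d_{TV}(\xi,\xi+\tau)\le C|t|/\sqrt n+e^{-cn}$.

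Second, summing the squared bound in (c) over the blocks in $\cU$ shows that the eigenvalues of $\bG$ are at least $cn$. They are at most $N+\|\bmm\|^2\le Cn$. Let $\tilde\bG$ be $\bG$ with $\tau$ added to its off-diagonal entries; it obeys the same bounds. Let $\tilde\bK$ be the shifted $\bK$. We compare the law of $\tilde\bK$ with the law that Lemma \ref{l2} prescribes at $\tilde\bG$. Both are Gaussian with independent columns. Since $d\le n$ and $\|\bmu_1\|\le R$, their Kullback--Leibler divergence is at most
\[
C\{d\tau^2/n^2+(t^2+\tau^2\|\bmu_1\|^2)/n\}\le Ct^2/n .
\]
Pinsker's inequality bounds the distance by $C|t|/\sqrt n$.

Third, we compare $\bW$ with $\bW+{\bf N}$, where ${\bf N}=\tilde\bK^T\tilde\bG^{-1}\tilde\bK-\bK^T\bG^{-1}\bK$. The nuclear norm satisfies
\[
\|{\bf N}\|_*\le C\big(|t|\,\|\bK\|_F^2/n^2+|t|\,\|\bK\|_F/n+t^2/n\big).
\]
Since $\bE\|\bK\|_F^2\le Cn^2$, its expectation is at most $C|t|$. Put $q=\nu-d\ge\epsilon n-1$. The Wishart density is continuously differentiable on the space of symmetric matrices. For a unit vector $\bv$, its logarithmic derivative in the direction $\bv\bv^T$ is
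\[
\tfrac12\{(q-2)\bv^T\bW^{-1}\bv-1\}.
\]
Because $\bv^T\bW^{-1}\bv\sim1/\chi^2_q$, this has mean zero and variance $1/\{2(q-4)\}$. Diagonalizing ${\bf N}$ and integrating along the shift gives $d_{TV}(\bW,\bW+{\bf N})\le C\|{\bf N}\|_*/\sqrt n$. This completes the proof of (\ref{tv}).

\medskip\noindent\emph{Step 3: conclusion.}
Let $F_0$ be the distribution function with density proportional to $e^{\theta_0t}h(t)$, and let $\delta=u\sqrt n$. Then $F_0(0)=U(\theta_0)$ is uniform. The value $F_0(\delta)$ is the same statistic computed from $(\bb+\delta\bell,\bA)$. By (\ref{tv}),
\[
P\{\cE_\cU,\ F_0(\delta)>1-u\}\le u+Cu+e^{-cn},
\]
and the same bound holds for $P\{\cE_\cU,\ F_0(-\delta)<u\}$. Sum over the charts and use (\ref{cover}). On $\cR$, outside an event of probability $C(u+1/n)$, the law $F_0$ has mass at least $u$ on each of $[\delta,\infty)$ and $(-\infty,-\delta]$. For $x>0$ this gives
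\[
U(\theta_0+x)\le e^{-x\delta}/u,\qquad1-U(\theta_0-x)\le e^{-x\delta}/u .
\]
Both bounds are below $\eta/2$ when $x>\delta^{-1}\log\{2/(\eta u)\}$. \qed

\subsection*{Derivation of Corollary \ref{c1}}

All statements hold with probability tending to one. We have $\|\bZ\|_{op}\le C_1\sqrt n$, where $C_1$ depends only on $\alpha$ and $\kappa$. Since $0<\psi<1$, equation (\ref{kkt}) gives $k\lambda^2\le C_1^2n^2$. So $k\le k_0=C_1^2n/\lambda_0^2$, which is at most $n/4$ when $\lambda_*$ is large.

For every unit vector $\bv$, the negative part satisfies $\bE(\bz^T\bv)_-\ge c_1(\kappa)>0$. By symmetrization, contraction and Gaussian concentration, the empirical mean of $(\bz_i^T\bv)_-$ is within $C\sqrt{k_0\log(ep/k_0)/n}+o(1)$ of its expectation, uniformly over unit vectors with at most $k_0$ nonzero entries. This error is below $c_1/2$ when $\lambda_*$ is large. Now $V(x)\ge x_-$, and the minimum in (\ref{class}) is at most $n\log2$. Hence $\|\hat\bw\|\le2\log2/c_1$.

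For a lower bound, we use $-x/2\le V(x)-\log2\le-x/2+x^2/8$. Let $\bv$ be $\bZ^T\one/2$ soft-thresholded at $\lambda$. Every coordinate of $\bZ^T\one$ is normal with variance at least $n/\kappa$, so $\bE\|\bv\|^2\ge cn^2$. By Gaussian concentration, $\|\bv\|^2\ge cn^2/2$. At $\bw=4\bv/(C_1^2n)$ the objective is at most $n\log2-2\|\bv\|^2/(C_1^2n)$. At $\hat\bw$ it is at least $n\log2-C_1n\|\hat\bw\|/2$. Thus $\|\hat\bw\|$ is bounded away from zero. So (\ref{reg}) holds with $M=S$, $\epsilon=1/2$ and a suitable $R$. Since $\sigma_{\be_j}^2\le\kappa$, Proposition \ref{p3} gives the length.

It remains to bound $k$ from below. The bounds on $\|\bZ\|_{op}$ and $\|\hat\bw\|$ imply that half of the margins are bounded, so $\sum_{i=1}^n\psi(m_i)^2\ge cn$. For fixed $(S,\bs)$, the solution of (\ref{kkt}) depends only on $\bZ_{\cdot S}$. Given $\bZ_{\cdot S}$, the coordinates of $\Xi_\bw(\bZ)$ outside $S$ are Gaussian, with covariance at least $\kappa^{-1}\sum_i\psi(m_i)^2\,\bI$. Conditioning on them one at a time shows that (\ref{inact}) has probability at most $(1-c')^{p-k}$, for some $c'>0$. The sum of $2^k\binom pk(1-c')^{p-k}$ over $k\le c''n$ tends to zero when $c''$ is small. \qed

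\subsection*{Derivation of Proposition \ref{p4}}

Use the natural parameter $\vartheta=(\bw_0,\bOmega)=(\bSigma^{-1}\bmu,\bSigma^{-1})$, which ranges over an open convex set. The laws of $\bZ$ are mutually absolutely continuous. So there are measures $\pi_\bw$, concentrated on $\{\hat\bw=\bw\}$ and free of $\vartheta$, such that the conditional law given $\hat\bw=\bw$ is
\[
P_{\vartheta,\bw}(d\bZ)\propto\exp\{\bw_0^T\bZ^T\one-\tfrac12\tr(\bOmega\bZ^T\bZ)\}\,\pi_\bw(d\bZ).
\]
For almost every $\bw\neq0$, the normalizing constant is finite and the coverage inequality holds for all $\vartheta$ in a countable dense set. By convexity, the constant is then finite for every $\vartheta$, and $P_{\vartheta,\bw}$ is continuous in $\vartheta$ in total variation. The target is continuous in $\vartheta$ and $I$ is closed. Fatou's lemma therefore extends the coverage inequality to every $\vartheta$.

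Fix such a $\bw$ and a parameter $\vartheta$, and consider
\[
\vartheta_t=\big(\bw_0+t\be_j,\ \bOmega+t(\be_j\bw^T+\bw\be_j^T)\big),\qquad|t|<t_0=\frac1{2\Sigma_{jj}^{1/2}\|\bw\|_\bSigma}.
\]
The second component is positive definite in this range. The exponent in $P_{\vartheta,\bw}$ changes by $t\,\be_j^T\bZ^T(\one-\bZ\bw)$. By the optimality conditions this equals the constant $t\lambda\,{\rm sign}(w_j)$. Hence $P_{\vartheta_t,\bw}=P_{\vartheta,\bw}$.

On the other hand,
\[
\bbeta_S=\bw_{0,S}-\bOmega_{SS^c}\bOmega_{S^cS^c}^{-1}\bw_{0,S^c},
\]
and only $\bw_{0,S}$ and $\bOmega_{SS}$ depend on $t$. So the target at $\vartheta_t$ is $\beta_{S,j}+t$. It follows that $P_{\vartheta,\bw}(\beta_{S,j}+t\in I)\ge1-\eta$ for all $|t|<t_0$. Integrating over $t$ gives $\bE(|I|\mid\hat\bw=\bw)\ge2t_0(1-\eta)$. \qed

\end{document}
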